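# Decision Rules and Component Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal takes the action that an expert reports is most likely to succeed, and then observes which components of that action worked. When the expert's beliefs are unrestricted, it is known that nothing about the chosen action can be strictly elicited beyond its success probability. We ask what changes when the dependence among components is known. For independent binary components, we prove that every component probability of the chosen action can be strictly elicited, at every belief and without distorting the decision, if and only if each action's success depends on all of its components and is monotone in each. Eliciting them adds nothing to the expected payment. We extend the characterization to an expert who updates a known, full-support prior with separate evidence on each component. With three or more components, the priors that work for all increasing systems of this kind are exactly the affiliated ones. For independent components whose influence is bounded below, we construct a closed-form rule whose quadratic penalties for lying are optimal given its truthful payoff. Finally, for independent components with finitely many states, something can be elicited about each one exactly when the principal's utility has a monotone multilinear form.

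**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Rules, Scoring Rules, Elicitation, Coherent Systems, Affiliation

## 1. INTRODUCTION

The actions a company chooses among usually have parts. A launch might succeed if the hardware passes certification, the software ships, and at least one of two suppliers delivers. A manager who is told that the best plan succeeds with probability .6 will want to know where the risk lies. Afterwards he will see which parts worked, so it seems that he should be able to pay for an honest forecast of each.

The literature suggests that he cannot. Othman and Sandholm [2010] showed that ordinary scoring rules can reward an expert for steering a principal toward an inferior but more predictable action. They constructed *quasi-strictly proper* rules, which obtain the best action together with its success probability. Oesterheld and Conitzer [2020] then allowed richer outcomes and proved that only one number can be strictly elicited about the recommended action, namely its expected utility. Their expert may hold any joint distribution over outcomes.

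Yet a principal often knows how the parts of a plan are related, even when he does not know how reliable they are. We ask: *for which ways of assembling components into success can he take the best action and also learn the expert's forecast for every component?* Since he cares only about success, he must pay honest experts with equal success probabilities equally in expectation. He must nevertheless make each of them strictly prefer her own report to those of the others.

We first answer this question for binary components with a known prior, about each of which the expert has separate evidence. A rule exists exactly when learning the state of any one component would always change her success probability. The rule adds an arbitrarily small side bet, fair to an honest expert, to the rule of Othman and Sandholm. One expert and one run of the action then suffice to elicit arbitrarily many numbers.

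We next translate this condition. For independent components it picks out the coherent systems of reliability theory, and for correlated components it leads to affiliation. For independent components whose influence is bounded below, we find the strongest quadratic incentives compatible with the expected payments of Othman and Sandholm's rule. Finally, we characterize what can be elicited about independent components with more than two states. The one-number theorem reappears there as the case of a single component.

## 2. ELICITING COMPONENT FORECASTS

In this section we describe the model, derive the restrictions that truthfulness imposes, and construct a rule whenever those restrictions leave room for one.

### 2.1 Setting and prior work

The principal chooses one of $n\ge2$ actions. Action $d$ has $m_d$ components, whose state $x\in\{0,1\}^{m_d}$ is observed only if $d$ is taken. Its *structure* is a known function $u_d:\{0,1\}^{m_d}\to[0,1]$ that attains both 0 and 1. A Boolean structure says whether the desired outcome is achieved, and intermediate values allow partial success. We drop the index $d$ when discussing a single action.

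Each action has a known *prior*, given by weights $\pi(x)>0$ scaled to have maximum 1. The expert's *evidence* is a vector $p\in(0,1)^m$, and her belief is

$$\mu_p(x)=\frac{\pi(x)w_p(x)}{Z(p)},\qquad w_p(x)=\prod_i p_i^{x_i}(1-p_i)^{1-x_i},\qquad Z(p)=\sum_x\pi(x)w_p(x).$$

This is her posterior after conditionally independent signals, where signal $i$ concerns only $x_i$ and has likelihood ratio $p_i/(1-p_i)$. When $\pi\equiv1$ we say that the components are *independent*. In that case $p_i$ is simply the probability that component $i$ works.

We write $\mathbb E_p$ for expectation over $X\sim\mu_p$ and call $U(p)=\mathbb E_p\,u(X)$ the success probability. The function $U$ is smooth on the closed cube, agrees with $u$ at the vertices, and maps the open cube onto $(0,1)$. Also, $0<Z\le1$.

The expert is risk neutral and cares only about her payment. She may hold any profile $\mathbf p=(p^1,\dots,p^n)$ of evidence, and she reports a profile $\mathbf r$.

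**Definition 1.** The *max decision rule* $\mathbb D$ selects an action maximizing $U_d(r^d)$, breaking ties by a fixed ordering. A *scoring rule* pays $S(\mathbf r,x)\in\mathbb R$ when the selected action is observed in state $x$.

**Definition 2.** A scoring rule is *proper* if the truthful report always maximizes the expert's expected payment. It is *quasi-strictly proper* if, in addition, every maximizing report selects an action $d$ of highest true success probability and has $r^d=p^d$.

This is the notion of Othman and Sandholm, worded so that the expert may be indifferent between exactly tied actions.

Earlier work obtains detailed forecasts by giving the principal some other resource. Chen et al. [2014] let him randomize over all actions, and Hudson [2025] lets him set two or more experts against each other. Boeken et al. [2025] add a small strictly proper score when there is a known gap between the values of the actions. They also score with unbiased estimates of a divergence. Our principal is deterministic, has one expert and one observation, and may face arbitrarily close actions.

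The room we exploit comes from the non-convexity of the set of beliefs. Frongillo and Kash [2014] characterize proper scoring rules on non-convex sets in general. Casalaina-Martin et al. [2017] use products of independent, identically distributed observations to enlarge what can be elicited. Our side bets also multiply observations, but each component is seen once and has its own unknown probability.

### 2.2 Results

Call a polynomial *multi-affine* if it has degree at most one in each variable. Such a polynomial satisfies $M(p)=\sum_xw_p(x)M(x)$, and so

$$\mathbb E_p\big[M(X)/\pi(X)\big]=M(p)/Z(p).\tag{1}$$

Thus, up to a positive factor, every multi-affine function of the evidence is the expected value of a bet.

We begin with a restriction that Oesterheld and Conitzer found for unrestricted beliefs. Our set of beliefs is smaller, so it needs its own proof.

**LEMMA 1.** *Under a proper scoring rule, the expert's truthful expected payment is a function $\mathbb T$ of $\max_dU_d(p^d)$ alone.*

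PROOF. Let $G_d(p)$ be the supremum of $\mathbb E_pS(\mathbf r,X)$ over reports that select $d$. As a supremum of continuous functions, $G_d$ is lower semicontinuous. By properness, the truthful payment at $\mathbf p$ is $\max_dG_d(p^d)$, and the maximum is attained at $d=\mathbb D(\mathbf p)$.

Suppose $U_d(p)<U_e(q)$. If $d\ne e$, complete $p$ and $q$ to a profile in which $e$ is strictly best. This shows $G_d(p)\le G_e(q)$. If $d=e$, the same inequality follows by passing through evidence of intermediate value for another action.

Now suppose $U_d(p)=U_e(q)=c$. The function $Z_d(U_d-c)$ is a nonzero multi-affine polynomial that vanishes at $p$. Its values at the vertices of any small cube centered at $p$ average to zero and are not all zero. Hence there are points arbitrarily close to $p$ at which $U_d<c$. Lower semicontinuity gives $G_d(p)\le G_e(q)$, and symmetry gives equality. ■

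**LEMMA 2.** *Let the scoring rule be proper, and let $\mathbf r$ select $d$, with $r^d=r$. Suppose $\mu_r$ is a finite mixture, with positive weights, of beliefs $\mu_p$ that all satisfy $U_d(p)=U_d(r)$. Then for each such $p$, the report $\mathbf r$ is optimal for the expert whose profile is $\mathbf r$ with $r$ replaced by $p$.*

PROOF. Put $c=U_d(r)$. By Lemma 1, each of these experts has optimal payment $\mathbb T(c)$, so $\mathbb E_pS(\mathbf r,X)\le\mathbb T(c)$. The weighted average of the left sides is $\mathbb E_rS(\mathbf r,X)=\mathbb T(c)$, so every inequality is tight. ■

If all joint distributions were possible, any interior belief would be such a mixture involving any other belief with the same success probability. That is why only one number can be elicited in general. The following example shows that independence can remove the obstacle.

**EXAMPLE 1.** Suppose each action succeeds when both of its two independent components work. Let $c=r_1r_2$ be the reported success probability of the selected action, and pay

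$$2c\,x_1x_2-c^2+c\,(x_1-r_1)(x_2-r_2).$$

The first two terms are the rule of Othman and Sandholm. The third is a side bet that the two forecast errors have the same sign. With $\delta=p-r$ and $\Delta=p_1p_2-c$, the expected payment is

$$(p_1p_2)^2-\big[\Delta^2-c\,\delta_1\delta_2\big].$$

The bracket is positive whenever $p\neq r$. This is clear if $\delta_1\delta_2<0$. If exactly one $\delta_i$ is zero, then $\Delta\ne0$. If $\delta_1\delta_2>0$, then $|\Delta|>r_2|\delta_1|$ and $|\Delta|>r_1|\delta_2|$, and we multiply these inequalities. The rule is therefore quasi-strictly proper.

The example works because an expert who overstates one component must understate the other to keep the success probability right, and then she loses the side bet. We now look for a bet that catches every such compensation, for any number of components.

### 2.3 Quasi-strictly proper rules for the max decision rule

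**Definition 3.** An action is *responsive* if, for every $p\in(0,1)^m$ and every component $i$,

$$\mathbb E_p[u\mid X_i=1]\ne\mathbb E_p[u\mid X_i=0].$$

The two conditional distributions here do not depend on $p_i$. As $p_i$ alone varies, $\mu_p$ runs through the open segment between them, and the weight on the first has positive derivative. Consequently,

$$\partial_iU(p)\ \text{ has the sign of }\ \mathbb E_p[u\mid X_i=1]-\mathbb E_p[u\mid X_i=0].\tag{2}$$

This remains true when coordinates other than $p_i$ equal 0 or 1.

**THEOREM 1.** *A quasi-strictly proper scoring rule exists if and only if every action is responsive.*

*In that case, take any $\eta>0$ and any $\mathbb T\in C^2[0,1]$ with $\mathbb T'\ge0$ and $\mathbb T''>0$. There is a quasi-strictly proper rule that pays*

$$s(r,x)=\mathbb T(c)+\mathbb T'(c)\big(u(x)-c\big)+b(r,x),\qquad c=U(r),\tag{3}$$

*where $r$ is the report on the selected action. Each action's side bet $b$ is continuous in $r$ and satisfies $|b|\le\eta$ and $\mathbb E_r\,b(r,X)=0$.*

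For $\mathbb T(c)=c^2$, the first two terms of (3) are again the rule of Othman and Sandholm. The component forecasts therefore cost nothing extra in expectation, and at most $\eta$ in any state.

We prepare for the proof with two lemmas about a responsive action. By (2), each $\partial_iU$ has constant sign on the open cube. After exchanging the labels 0 and 1 for some components, we may assume that all these signs are positive. Then $U$ is nondecreasing in each coordinate on the closed cube.

For $r\in(0,1)^m$ and $p\in[0,1]^m$, put

$$F_r(p)=Z(p)\big(U(p)-U(r)\big),$$

which is multi-affine in $p$. For a set $J$ of components, let $p[J]$ be the hybrid vector that agrees with $r$ on $J$ and with $p$ elsewhere. Define

$$Q_0(r,p)=F_r(p)^2,\qquad Q_k(r,p)=\sum_{|J|=k}\ \sum_{i\in J}(r_i-p_i)\,F_r(p[J])\quad(1\le k\le m).$$

When $i\in J$, the factor $F_r(p[J])$ does not involve $p_i$. Hence $Q_1,\dots,Q_m$ are multi-affine in $p$, and (1) turns them into bets. None of these needs to be nonnegative. However, each detects the lies that first become visible at its level.

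**LEMMA 3.** *If $p\ne r$, then the sequence $Q_0(r,p),\dots,Q_m(r,p)$ has a nonzero term, and its first nonzero term is positive.*

PROOF. Choose $j$ with $p_j\ne r_j$. If $J$ contains every component except $j$, then

$$F_r(p[J])=(p_j-r_j)\,Z(r)\,\partial_jU(r)\ne0.$$

So there is a least size $k$ of a set $J$ with $F_r(p[J])\ne0$. All terms before $Q_k$ vanish. If $k=0$, we are done.

Otherwise, take any $J$ of size $k$ with $F_r(p[J])\ne0$, and any $i\in J$. By minimality, $U(p[J\setminus\{i\}])=U(r)$. We obtain $p[J]$ from $p[J\setminus\{i\}]$ by changing coordinate $i$ from $p_i$ to $r_i$. This changes $U$, and $U$ is nondecreasing, so $r_i-p_i$ is nonzero and has the sign of $F_r(p[J])$. Every summand of $Q_k$ is therefore nonnegative, and at least one is positive. ■

The next step combines these tests into a single one. It repeats a compactness argument familiar from the study of constrained quadratic forms [Debreu, 1952]. All the tests vanish at $p=r$, so we rescale them first.

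**LEMMA 4.** *There are positive continuous functions $\lambda_1,\dots,\lambda_m,\gamma$ on $(0,1)^m$ such that $M_r(p)=\sum_{k=1}^m\lambda_k(r)Q_k(r,p)$ satisfies*

$$F_r(p)^2+M_r(p)\ge\gamma(r)\,\|p-r\|^2\qquad\text{for all }r\in(0,1)^m,\ p\in[0,1]^m.\tag{4}$$

PROOF. First let $r$ range over a compact set $C\subset(0,1)^m$. The set

$$K=\{(r,t,z):\ r\in C,\ t\ge0,\ \|z\|=1,\ r+tz\in[0,1]^m\}$$

is compact. Each $Q_k$ is a sum of products of two polynomials in $p$ that vanish at $p=r$, with coefficients continuous in $r$. Hence $q_k=Q_k(r,r+tz)/t^2$ extends continuously to $K$.

At every point of $K$, the sequence $q_0,\dots,q_m$ has a first nonzero term, and that term is positive. For $t>0$ this is Lemma 3. For $t=0$, put $a_i=Z(r)\partial_iU(r)>0$. Then

$$q_0=(a\cdot z)^2,\qquad q_1=\sum_ia_iz_i^2-(a\cdot z)\sum_iz_i,$$

so $q_1>0$ whenever $q_0=0$.

Let $K_k$ be the compact subset on which $q_0,\dots,q_{k-1}$ vanish, with $K_0=K$. Then $q_k\ge0$ on $K_k$, and $h_m=q_m$ is positive on $K_m$. Suppose that $h_{k+1}$ is continuous on $K$ and positive on $K_{k+1}$. On the compact set $K_k\cap\{h_{k+1}\le0\}$, the function $q_k$ is positive, and hence bounded away from zero. For small enough $\epsilon_k>0$, the function

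$$h_k=q_k+\epsilon_kh_{k+1}$$

is therefore positive on all of $K_k$. Descending to $k=0$ gives positive constants $\lambda_k$ for which $q_0+\sum_k\lambda_kq_k$ has a positive minimum $\gamma$ on $K$. Multiplying by $t^2$ proves (4) for $r\in C$.

Now cover the open cube by open balls whose closures lie inside it, and choose constants for each closure. Average these constants using a locally finite, continuous partition of unity subordinate to the cover. For fixed $r$, inequality (4) is preserved by convex combinations of $(\lambda_1,\dots,\lambda_m,\gamma)$, so the resulting functions work. ■

PROOF OF THEOREM 1. Suppose some action fails to be responsive at evidence $r$ and component $i$. Varying $r_i$ then traces a segment of beliefs with constant success probability and with $\mu_r$ in its interior. Give the other actions lower success probabilities. By Lemma 2, under any proper rule, an expert elsewhere on this segment loses nothing by reporting $r$. So no rule is quasi-strictly proper.

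Conversely, suppose every action is responsive. Let $\beta=\frac12\min\mathbb T''>0$. For each action, set

$$\sigma(r)=\min\left\{\beta,\ \frac{\eta}{1+\max_x|M_r(x)|/\pi(x)}\right\},\qquad b(r,x)=-\sigma(r)\frac{M_r(x)}{\pi(x)}.$$

Then $b$ is continuous and $|b|\le\eta$. Since $M_r(r)=0$, equation (1) gives $\mathbb E_r\,b(r,X)=0$. By Taylor's theorem, (1), the bound $Z\le1$, and (4),

$$\begin{aligned}
\mathbb T(U(p))-\mathbb E_p\,s(r,X)&\ge\beta\,\frac{F_r(p)^2}{Z(p)^2}+\sigma(r)\frac{M_r(p)}{Z(p)}\\
&\ge\frac{\sigma(r)}{Z(p)}\Big(F_r(p)^2+M_r(p)\Big)\ \ge\ \sigma(r)\gamma(r)\|p-r\|^2.
\end{aligned}$$

Thus a report that selects $d$ earns at most $\mathbb T(U_d(p^d))$, with equality exactly when $r^d=p^d$. The function $\mathbb T$ is strictly increasing and is the same for all actions. The optimal reports are therefore exactly those that select a best action and are truthful about it. ■

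The last argument treats one action at a time. It therefore also applies when the actions overlap, for instance when they are routes built from a common stock of independent links.

## 3. STRUCTURES AND PRIORS

Responsiveness is a joint condition on a structure and a prior. In this section we work out which structures and priors satisfy it, ask how strong the incentives can be, and then move beyond binary components.

### 3.1 Independent components

**Definition 4.** A structure is *coherent* if it is nondecreasing in every component and depends on every component.

Boolean coherent structures are the basic objects of reliability theory [Barlow and Proschan, 1975]. They include series, parallel and $k$-out-of-$m$ systems, and the connectivity of a network once irrelevant links are removed.

**THEOREM 2.** *With independent binary components, a quasi-strictly proper rule exists if and only if every action's structure is coherent, possibly after exchanging the labels 0 and 1 for some components.*

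PROOF. Under independence,

$$\partial_iU(p)=\mathbb E_p\big[u(1,X_{-i})-u(0,X_{-i})\big].$$

If the difference inside is identically zero, so is $\partial_iU$. If it takes both signs, then $\partial_iU$ takes both signs near vertices, and so vanishes somewhere in the open cube. In the remaining case, full support keeps $\partial_iU$ nonzero. Apply (2) and Theorem 1. ■

Inequality (4) has a probabilistic reading here. Let the $X_i$ be independent with means $r_i\in(0,1)$, and suppose they remain independent conditional on some information $W$. Substitute $p=\mathbb E[X\mid W]$ into (4) and take expectations. The term $M_r$ averages to zero, so for coherent $u$,

$$\operatorname{Var}\big(\mathbb E[u\mid W]\big)\ \ge\ \gamma(r)\sum_i\operatorname{Var}\big(\mathbb E[X_i\mid W]\big).$$

Information that preserves independence cannot reveal anything about a component without also revealing something about success.

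Without monotonicity, the proof of Theorem 1 exhibits a failure only at special beliefs. The failure can be much wider than that.

**EXAMPLE 2.** Let an action succeed when its two independent components agree. Put $y_i=2p_i-1$. The belief is an affine function of $(y_1,y_2,y_1y_2)$, and $U=(1+y_1y_2)/2$. Given $(y_1,y_2)$, take $t\ne1$ close to 1 and consider

$$(ty_1,\ y_2/t),\qquad(y_1/t,\ ty_2),\qquad(-y_1,\ -y_2).$$

All three have product $y_1y_2$. The first two average to $\frac12(t+1/t)(y_1,y_2)$, and this multiplier exceeds 1. So the belief at $(y_1,y_2)$ is a mixture of these three with positive weights. By Lemma 2, under any proper rule, whenever this action is selected the expert can report $(1-p_1,1-p_2)$ in place of $(p_1,p_2)$ at no cost.

### 3.2 Correlated components

Components that share a supplier or a market tend to fail together. We show that dependence of this kind does no harm, provided that it is known.

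**Definition 5.** A prior is *affiliated* [Milgrom and Weber, 1982] if $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$ for all states $x,y$, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**THEOREM 3.** *If every action has a coherent structure and an affiliated prior, then a quasi-strictly proper rule exists. Conversely, for every positive prior on $m\ge3$ components that is not affiliated, there is a Boolean coherent structure such that no decision problem containing this action admits a quasi-strictly proper rule.*

PROOF. The FKG inequality [Fortuin et al., 1971] states that, under an affiliated distribution on $\{0,1\}^m$, any two nondecreasing functions have nonnegative covariance. If $\pi$ is affiliated then so is $\mu_p$, because $w_p$ satisfies the defining inequality with equality. Apply FKG to $x_i$ and $u(1,x_{-i})$ to get

$$\mathbb E_p[u\mid X_i=1]\ \ge\ \mathbb E_p[u(1,X_{-i})\mid X_i=0]\ >\ \mathbb E_p[u\mid X_i=0].$$

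The strict step uses coherence and full support. So the action is responsive, and Theorem 1 applies.

For the converse, the logarithm of $\pi(x\vee y)\pi(x\wedge y)/(\pi(x)\pi(y))$ is a telescoping sum of the corresponding logarithms for two-dimensional faces of the cube. If affiliation fails, it therefore fails on such a face. After renumbering, there is a state $z$ of components $3,\dots,m$ with

$$\pi(1,1,z)\,\pi(0,0,z)<\pi(1,0,z)\,\pi(0,1,z).\tag{5}$$

If $z$ has a zero coordinate, let

$$u(x)=\Big(x_1\wedge\bigwedge_{k:\,z_k=1}x_k\Big)\vee\Big(x_2\wedge\bigwedge_{k:\,z_k=0}x_k\Big).$$

Otherwise, let $u(x)=x_1\wedge(x_2\vee\dots\vee x_m)$. In both cases $u$ is coherent and $u(x_1,x_2,z)=x_1$.

By (5), at $p=(\frac12,\frac12,z)$ the event $X_2=1$ lowers the probability of $X_1=1$. By (2), $\partial_2U<0$ there. On the other hand, $U$ rises from 0 to 1 along some edge of the cube in direction 2, so $\partial_2U>0$ somewhere. By continuity both signs occur in the open cube, and so $\partial_2U$ has a zero in it. The action is not responsive. ■

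### 3.3 A family of optimal scoring rules

The side bets of Theorem 1 can have exponentially many terms, and their weights come from compactness. With independent components and a modest restriction on beliefs, we can give an explicit rule whose incentives are as strong as possible.

Let the components be independent, and let the evidence lie in a known open box $B\subseteq(0,1)^m$ on which

$$\kappa_i=\inf_{p\in B}\partial_iU(p)>0\qquad\text{for every }i.$$

The derivative $\partial_iU$ is known in reliability theory as the Birnbaum importance of component $i$. The assumption holds for any coherent structure if $B$ stays away from the boundary of the cube. It holds on the whole cube if $u$ is strictly increasing in each component. With $c=U(r)$, pay

$$\begin{aligned}
s^*(r,x)=2c\,u(x)-c^2&+2\sum_i\kappa_i(x_i-r_i)\big(U(r_i,x_{-i})-c\big)\\
&-\sum_{i\ne j}\kappa_i\kappa_j(x_i-r_i)(x_j-r_j),
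\end{aligned}$$

where the last sum is over ordered pairs. Here $U(r_i,x_{-i})=r_iu(1,x_{-i})+(1-r_i)u(0,x_{-i})$. Given $c$ and the $\kappa_i$, the principal therefore needs to evaluate $u$ only at the observed state and its $m$ neighbors.

**THEOREM 4.** *Under these assumptions, $\mathbb E_p\,s^*(p,X)=U(p)^2$, and for every $p\in B$ and every report $r$,*

$$U(p)^2-\mathbb E_p\,s^*(r,X)\ \ge\ \sum_i\kappa_i^2(p_i-r_i)^2.$$

*No coefficient can be improved. If a payment $s$ satisfies $\mathbb E_p\,s(p,X)=U(p)^2$ and*

$$U(p)^2-\mathbb E_p\,s(r,X)\ge\sum_i\alpha_i(p_i-r_i)^2$$

*for all $p,r\in B$, with every $\alpha_i\ge0$, then $\alpha_i\le\kappa_i^2$ for every $i$.*

PROOF. Put $\delta=p-r$ and $\Delta=U(p)-c$. Since $U$ is multi-affine, $U(r_i,p_{-i})-c=\Delta-\delta_i\partial_iU(p)$. By independence,

$$\begin{aligned}
U(p)^2-\mathbb E_p\,s^*(r,X)&=\Delta^2-2\sum_i\kappa_i\delta_i\big(\Delta-\delta_i\partial_iU(p)\big)+\sum_{i\ne j}\kappa_i\kappa_j\delta_i\delta_j\\
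&=\Big(\Delta-\sum_i\kappa_i\delta_i\Big)^2+\sum_i\kappa_i\big(2\partial_iU(p)-\kappa_i\big)\delta_i^2.
\end{aligned}$$

This vanishes at $r=p$, and it is at least $\sum_i\kappa_i^2\delta_i^2$.

For the converse, fix $r\in B$ and let $p$ differ from $r$ only in coordinate $i$. Both $U(p)$ and $\mathbb E_p\,s(r,X)$ are affine in $\delta_i$. The loss is therefore a quadratic with leading coefficient $(\partial_iU(r))^2$. It is nonnegative near $\delta_i=0$ and vanishes there, so it equals $(\partial_iU(r))^2\delta_i^2$. Hence $\alpha_i\le(\partial_iU(r))^2$. Take the infimum over $r$. ■

Using $s^*$ for each action gives a rule that is quasi-strictly proper on these boxes. The upper bound considers only lies about a single component, which cannot be concealed by compensation. The theorem shows that the principal can deter all compensating lies without weakening that guarantee.

### 3.4 Components with many states

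One might hope to go further and elicit a whole distribution for each component, such as the distribution of its delay. We now show that each independent component yields at most one number, and we determine when all of them yield one.

Let component $i$ have a finite state set $\Omega_i$ with at least two elements. The components are independent, and the expert reports a full-support distribution $p_i$ for each. As before, $u$ takes values in $[0,1]$ and attains both endpoints.

**Definition 6.** A *summary* of component $i$ is any nonconstant function $\Gamma_i(p_i)$. Given a summary for every component of every action, a proper rule *elicits* them if every optimal report selects a best action and gives the correct summary for each of its components.

**THEOREM 5.** *With independent finite-valued components, the summaries can be elicited if and only if every action satisfies two conditions:*

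1. *$u(x)=H(v_1(x_1),\dots,v_m(x_m))$, where each $v_i:\Omega_i\to[0,1]$ attains 0 and 1, and $H$ is the multi-affine extension of a coherent structure.*
2. *Each $\Gamma_i$ is a function of $\mathbb E_{p_i}v_i$.*

PROOF. Lemmas 1 and 2 hold with the same proofs, since $U$ is multi-affine in the coordinates obtained by dropping one probability from each $p_i$.

Suppose the summaries are elicited, and fix $i$. For fixed $p_{-i}$, the map $p_i\mapsto U(p)$ is affine. Let $L(p_{-i})$ be its linear part, acting on vectors with sum zero. Suppose $r_i-p_i\in\ker L(p_{-i})$. Extend the segment from $p_i$ slightly past $r_i$, and make the other actions worse. Lemma 2 shows that reporting $r_i$ in place of $p_i$ is optimal, so $\Gamma_i(r_i)=\Gamma_i(p_i)$.

Thus $\Gamma_i$ is unchanged by moves in any of these kernels. If some $L(p_{-i})$ were zero, $\Gamma_i$ would be constant. If two of them were not proportional, their kernels would span the space, and every small move would be a sum of two small moves that leave $\Gamma_i$ unchanged. Then $\Gamma_i$ would be locally constant on the open simplex, and hence constant. So all the $L(p_{-i})$ are nonzero multiples of one functional. By connectedness, we may take them all to be positive multiples.

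Represent that functional by a function $v_i$, shifted and scaled so that it has minimum 0 at a state $\omega_i^0$ and maximum 1 at a state $\omega_i^1$. Letting $p_{-i}$ approach point masses gives

$$u(x)=\big(1-v_i(x_i)\big)\,u(\omega_i^0,x_{-i})+v_i(x_i)\,u(\omega_i^1,x_{-i}).$$

Moreover, $u(\omega_i^1,x_{-i})\ge u(\omega_i^0,x_{-i})$, with strict inequality for some $x_{-i}$. Applying the displayed identity to each component in turn gives condition 1, where $H$ extends the restriction of $u$ to $\prod_i\{\omega_i^0,\omega_i^1\}$. Invariance along the common kernel gives condition 2.

Conversely, suppose both conditions hold, and put $\bar p_i=\mathbb E_{p_i}v_i\in(0,1)$. By independence, $U(p)=H(\bar p)$. Take the payment $s$ of Theorem 1 for independent binary components with structure $H$, using one $\mathbb T$ for all actions. Extend $s$ multi-affinely in its second argument, and pay

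$$s\big(\bar r,\ (v_1(x_1),\dots,v_m(x_m))\big).$$

The expected payment is $s(\bar r,\bar p)$, exactly as in the binary problem. So a report is optimal if and only if it selects a best action and has $\bar r=\bar p$ for that action. ■

Condition 1 is the multilinear utility form that decision analysts obtain when each attribute is utility independent of the rest [Keeney and Raiffa, 1976]. There it is adopted to simplify the assessment of preferences. Here it is forced by the expert's incentives. When $m=1$ it holds with $v_1=u$, and condition 2 becomes the restriction to expected utility found by Oesterheld and Conitzer.

## 4. CONCLUSION

We asked when a principal who always takes the best reported action can also learn the expert's forecast for each of its components. For binary components with a known positive prior and separate evidence, responsiveness is necessary and sufficient, and the forecasts add nothing to the expected payment. Under independence this condition is coherence, up to relabeling. With at least three components, affiliation is exactly what a prior needs in order to serve every coherent system. For independent components, we also gave a rule with optimal quadratic penalties when importance is bounded below, and a characterization for components with many states.

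Several questions remain. Our impossibility results concern rules that must work at every belief. Example 2 fails at almost every belief, but we do not know which non-monotone structures become feasible if a null set of beliefs may be ignored. It would also be useful to have explicit weights for Theorem 1 near the boundary of the cube, where the importance of a component can vanish.

Our rules assume that the dependence among components is known. An expert with private information about correlations could profit from the side bets. A bound of $\eta$ on those bets limits her gain, but it also limits her incentive for accuracy, and the best balance is open.

Finally, we considered a single expert. In an organization, knowledge of different components is usually held by different people. It would be interesting to learn whether side bets across components can improve the incentives of a decision market in which each trader knows only one part of each plan.
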